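# Adapting to the length of a principal curve in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** – We observe $n$ points of $\mathbb R^d$ lying near a curve of unknown length $\ell$, each corrupted by Gaussian noise of level $\sigma$. Existing oracle inequalities for this problem concern global minimizers of a nonconvex criterion. We construct a polynomial-time estimator which satisfies an oracle inequality without any assumption on the points. With $L=\ell/\sigma\ge1$ and $n\ge Ld$, its remainder is, up to a factor $n^\varepsilon$,
$$\sigma^2\Big[1+\min\big\{\sqrt d,\ (L^2d/n)^{1/3}+(L^4/n)^{1/6}\big\}\Big].$$
For $d\ge L$, we prove that any polynomial improvement would solve a testing problem on which all functions of low degree fail. According to the low-degree heuristic, denoising down to the scale $\sigma$ thus takes about $L^2d+L^4$ observations in polynomial time, whereas $Ld$ suffice for an exhaustive search.

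*Index terms* – Principal curves, oracle inequality, statistical-computational gap, tensor methods, low-degree polynomials.

*AMS Mathematics Subject Classification*: 62G05, 62H30, 68Q17.

## 1 Introduction

A principal curve is a one-dimensional summary of a multivariate sample. The notion goes back to Hastie and Stuetzle [15]. In the version of Kégl, Krzyżak, Linder and Zeger [18], one minimizes the mean squared distance from the data to a curve of prescribed length. Fischer [13] studied the choice of this length in the model
$$\mathbf X_i=\mathbf x_i^\star+\sigma\boldsymbol\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\mathbf x_i^\star\in\mathbb R^d$ are unknown, $\sigma$ is known, and the $\boldsymbol\xi_i$ are independent standard Gaussian vectors. She proved that penalized least squares estimates the $\mathbf x_i^\star$ with a risk bounded by the best compromise between an approximation error and a penalty on the length. Other settings are treated by Biau and Fischer [2] and Delattre and Fischer [7].

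The penalty in [13] is at least of order $d\sigma^2$, the risk of the raw observations. This is easily improved if computing time is ignored. Put $L=\ell/\sigma$ and cut the curve into $K=\lceil L\rceil$ arcs. There are at most $K^n$ ways of assigning the points to the arcs, and each gives a linear model of dimension at most $Kd$. Gaussian model selection (Birgé and Massart [3]) then yields a remainder of order $\sigma^2\ln(2+L)$ once $n\ge Kd$. However, no efficient way of carrying out this minimization is known. The usual computable substitutes have much weaker guarantees: $\sigma^2L^{2/3}$ for Principal Component Analysis and $\sigma^2\sqrt d$ for averaging over nearest neighbours.

We ask for the best oracle inequality that can be achieved in polynomial time. We give an upper bound valid for all lengths and all $d\le n$, together with matching evidence of hardness in high dimension.

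Several efficient methods are related to ours. Fefferman, Gangopadhyay, Lassas, Marty and Narayanan [12] project on an estimated convex hull, and their bound on the squared error is proportional to $\sigma$ times the diameter. Lo and Khoo [23] use third moments to recover polygonal lines. Gatmiry, Kelner and Lee [14] learn noisy manifolds in quasi-polynomial time.

The closest work concerns mixtures of $K$ separated Gaussian distributions. Spectral methods need a separation of order $K^{1/4}\sigma$ (Vempala and Wang [25]). Higher moments reach $K^\varepsilon\sigma$, with a sample size whose exponent grows as $\varepsilon\to0$ [10, 16, 19]. Liu and Li [22] reach an almost optimal separation with polynomial sample size and time; see also Diakonikolas and Kane [8]. These works do not identify the best polynomial. On the negative side, Even, Giraud and Verzelen [11] proved a low-degree barrier at the spectral threshold. Carpentier and Verzelen [6] found a further barrier in moderate dimension, along with a non-spectral method matching it.

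The two terms of our lower bound are counterparts for curves of such clustering barriers, for which we claim no priority. Our main contribution is an estimator that attains them for every configuration of points. It needs no separation, no balance between groups and no generic position, and the points need only be close to the curve in mean square.

Several of the tools are borrowed. Learning the span of tensor powers one degree at a time is an idea of Liu and Li [22]. Discarding points with large polynomial scores comes from robust statistics [10], and splitting an observation into independent copies is the Gaussian cloning of [5]. The entropy inequality in Lemma 2.2 is the quantum form of the Loomis–Whitney inequality (see Berta, Sutter and Walter [1]). To our knowledge, its use for controlling a sample size is new, as is the halving procedure of Lemma 2.1.

Section 2 presents the estimator and the oracle inequality. Section 3 addresses optimality. The proofs are given in Section 4.

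## 2 Length adaptation

We work in model (1) with $d\le n$. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, which unlike in [13] is not normalized by $d$. The operator norm is $\|\cdot\|$, and $P_V$ is the orthogonal projection on $V$. Algorithms operate on real numbers, and may draw Gaussian variables and diagonalize symmetric matrices.

Let $\mathcal C_\ell$ be the set of $n$-tuples lying on some curve of length at most $\ell$, with free endpoints. Define
$$\mathrm d_n^2(\mathbf x^\star,\mathcal C_\ell)=\inf_{\mathbf y\in\mathcal C_\ell}\frac1n\sum_{i=1}^n|\mathbf x_i^\star-\mathbf y_i|^2$$
and, with $L=\ell/\sigma$,
$$\mathrm{pen}(\ell)=\sigma^2\left[1+\min\left\{\Big(\frac{L^2d}{n}\Big)^{1/3}+\Big(\frac{L^4}{n}\Big)^{1/6},\ \sqrt d+\Big(\frac{Ld}{n}\Big)^{2/3}\right\}\right].\tag{2}$$

Fix $\delta\in(0,1/4]$, let $t_0=\lceil8/\delta\rceil$, and suppose that $n$ is large in terms of $\delta$. The notation $a\lesssim b$ means $a\le(\ln n)^Cb$, where $C$ depends only on $\delta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/n$, uniformly in the unknown quantities.

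Put $N=\lceil n^\delta\rceil$ and draw independent standard Gaussian vectors $\mathbf g_{ia}$. The vectors
$$\mathbf X_i+\sigma\sqrt N\Big(\mathbf g_{ia}-\frac1N\sum_{b=1}^N\mathbf g_{ib}\Big),\qquad a=1,\dots,N,\tag{3}$$
are jointly Gaussian and uncorrelated, with law $\mathcal N(\mathbf x_i^\star,N\sigma^2I)$. We call them *copies* of $\mathbf X_i$. While constructing the estimator, we choose the unit of length so that $N\sigma^2=1$.

A procedure is *admissible* if it runs in time $n^{O_\delta(1)}$ and reads $\lesssim1$ copies of each observation. Each successive operation reads unused copies, and is analysed conditionally on the past.

The basic task is to improve a current estimate $\mathbf c$ of one point $\mathbf x_i^\star$. Write
$$\theta_j=\mathbf x_j^\star-\mathbf c,\qquad R=|\theta_i|,\qquad \mathbf u=\theta_i/R.$$
We look for a direction correlated with $\mathbf u$. For an integer $1\le s\le n$, let
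$$\rho(s)=1+\frac ds+\min\Big\{\sqrt d,\ \frac{\sqrt{nd}+n^{3/4}}s\Big\}.$$
The procedures below receive $i$, $\mathbf c$, $s$, a number $\hat R$ and a set of indices $A$. Their guarantees require the following conditions.

- **(H1)** $R\le\hat R\le2R$ and $R^2\ge n^{2\delta}\rho(s)$.
- **(H2)** $A$ contains an unknown set $S$ of $s$ indices $j$ with $|\theta_j-\theta_i|\le n^{-\delta}R$.
- **(H3)** $\frac1n\sum_{j\in A}|\theta_j|^2\le(16R)^2$.

Set $K=n/s$ and $k=n^\delta K$. The first lemma shrinks a space of tensors while retaining almost all of $\mathbf u^{\otimes t}$.

**Lemma 2.1.** *Assume (H1)–(H3) and $(\sqrt{nd}+n^{3/4})/s\le\sqrt d$. Let $1\le t\le t_0$ and let $V$ be a subspace of $(\mathbb R^d)^{\otimes t}$. If $t\ge2$, assume that $\dim V\lesssim k^2$ and that $V\subset F^{\otimes t}$ for a subspace $F$ of dimension at most $k$. An admissible procedure returns $U\subset V$ such that $\dim U\le k^{2t/(t+1)}$ and, w.o.p.,*
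$$|P_V\mathbf u^{\otimes t}|^2-|P_U\mathbf u^{\otimes t}|^2\lesssim n^{-\delta}.$$

For $t\geq2$, the bound on $\dim U$ exceeds $k$, because (H3) allows a few distant points to dominate the higher moments. The space $U\otimes F$ may then be too large for the next application of the lemma. The second lemma uses the symmetry of $\mathbf u^{\otimes(t+1)}$ to bring the dimension back to the order $k^2$.

**Lemma 2.2.** *Let $F$ be a Euclidean space of dimension at most $n$, let $t\le t_0$, and let $U$ be a subspace of $F^{\otimes t}$. One can compute in polynomial time a subspace $V\subset F^{\otimes(t+1)}$ such that*
$$\dim V\le(2e^t\dim U)^{(t+1)/t}$$
*and, for every $\mathbf a\in F$ with $|\mathbf a|\le1$,*
$$\operatorname{dist}^2(\mathbf a^{\otimes(t+1)},V)\le(t+1)(\ln n)\operatorname{dist}^2(\mathbf a^{\otimes t},U).$$

At degree $t_0$, the subspace and the observation $\mathbf X_i$ together reveal a useful direction.

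**Lemma 2.3.** *Assume (H1). Let $U\subset(\mathbb R^d)^{\otimes t_0}$ satisfy $\dim U\le n^2$ and $|P_U\mathbf u^{\otimes t_0}|^2\ge1/2$. An admissible procedure returns a list of unit vectors, one of which satisfies $\langle\mathbf v,\mathbf u\rangle^2\gtrsim n^{-\delta/4}$ w.o.p.*

These three lemmas combine as follows.

**Lemma 2.4.** *Under (H1)–(H3), an admissible procedure returns a list of unit vectors, one of which satisfies $\langle\mathbf v,\mathbf u\rangle^2\ge4n^{-\delta/2}$ w.o.p.*

The estimator can now be described.

1. For every $i$, let $\mathbf c_i$ be the first copy of $\mathbf X_i$.
2. Perform $\lceil n^{\delta/2}\ln n\rceil$ rounds. In each round, do the following simultaneously for all $i$.
   - For all integers $s,\hat R\in[1,n]$, run the procedure of Lemma 2.4 with $\mathbf c=\mathbf c_i$ and $A=\{j:|\mathbf c_j-\mathbf c_i|\le6\hat R\}$.
   - Take as candidates $\mathbf c_i$ and the points $\mathbf c_i+\alpha\mathbf v$, where $\mathbf v$ is in one of these lists and $\alpha\in[-n,n]$ is an integer.
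   - Replace $\mathbf c_i$ by the candidate closest to a new copy of $\mathbf X_i$.
3. Return $\tilde{\mathbf x}_i=\mathbf c_i$.

All runs within a round share one batch of copies. The total number used is $\lesssim n^{\delta/2}$, hence less than $N$.

We return to the original unit of length. Let $r_i(s)$ be the smallest $r$ such that $|\mathbf x_j^\star-\mathbf x_i^\star|\le r$ for at least $s$ indices $j$, counting $j=i$. Put
$$h_i^2=\min_{1\le s\le n}\{r_i(s)^2+\sigma^2\rho(s)\},\qquad\bar h^2=\frac1n\sum_{i=1}^nh_i^2.$$

**Theorem 2.1.** *For every $\varepsilon>0$, there is a randomized estimator, depending only on the data, $\sigma$ and $\varepsilon$, and computable in time $n^{O_\varepsilon(1)}$, such that for all $\mathbf x^\star\in(\mathbb R^d)^n$,*
$$\mathbb E\max_{i\le n}\frac{|\tilde{\mathbf x}_i-\mathbf x_i^\star|^2}{h_i^2+\bar h^2}\le C_\varepsilon n^\varepsilon.$$

Our main result follows from this pointwise bound.

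**Theorem 2.2.** *The same estimator satisfies, for all $\mathbf x^\star\in(\mathbb R^d)^n$,*
$$\frac1n\sum_{i=1}^n\mathbb E|\tilde{\mathbf x}_i-\mathbf x_i^\star|^2\le C_\varepsilon n^\varepsilon\inf_{\ell>0}\big\{\mathrm d_n^2(\mathbf x^\star,\mathcal C_\ell)+\mathrm{pen}(\ell)\big\}.$$

We make four comments on these statements.

First, the penalty (2) decreases with $n$ and is at most $3\sigma^2$ once $n\ge L^2d+L^4$. Points on the curve are then recovered with mean squared error $O(n^\varepsilon\sigma^2)$, although the noise has squared norm about $d\sigma^2$. The length is never supplied to the algorithm.

Second, consider points drawn uniformly along a curve, a setting proposed for further study in [13]. With probability tending to one, all spacings are at most $C\ell\ln n/n$. Taking $s=\lceil n/K\rceil$, with $K$ chosen as in Section 4.7, gives $h_i^2\le C(\ln n)^2\mathrm{pen}(\ell)$ for every $i$. Theorem 2.1 then bounds the largest error at the same rate.

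Third, suppose that the $\mathbf x_i^\star$ take $K$ values, each at least $n/(2K)$ times. Then
$$h_i^2\le2\sigma^2\Big[1+\frac{Kd}n+\min\Big\{\sqrt d,\ K\sqrt{\frac dn}+\frac K{n^{1/4}}\Big\}\Big].$$
If the squared separation exceeds this bound by a factor $n^{2\varepsilon}$, single linkage on the $\tilde{\mathbf x}_i$ recovers the groups exactly with probability tending to one. In particular, $K^2d+K^4$ observations suffice at a separation of order $n^\varepsilon\sigma$, whatever the positions of the centres.

Finally, because of the factor $n^\varepsilon$, the results are informative when $d$ grows as a power of $n$. The exponent of the running time depends on $\varepsilon$. The output is the set of denoised points, which is what the risk in [13] measures, rather than a parameterized curve.

## 3 Optimality of the penalty

Unconditional lower bounds against all polynomial-time algorithms are out of reach, so we use the low-degree framework (Kunisky, Wein and Bandeira [20]) in a samplewise form (Brennan et al. [4]). For two distributions $\mathbb P_0,\mathbb P_1$ of the sample, put
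$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}}.$$
The supremum is over nonconstant sums of $\mathbb P_0$-square-integrable functions, each depending on at most $D$ observations. This covers all polynomials of degree at most $D$.

The low-degree heuristic predicts that, in natural noisy problems, no polynomial-time test is consistent when $\mathrm{Adv}_D\to0$ for $D$ a power of $n$. The next theorem does not assume this heuristic.

**Theorem 3.1.** *Fix $\varepsilon>0$. Let $d\le n$ and $L=\ell/\sigma$ depend on $n$, with*
$$L\le\min(d,\,nd^{-1/4})\qquad\text{and}\qquad\mathrm{pen}(\ell)\ge n^\varepsilon\sigma^2.$$
*There are distributions $\mathbb P_0,\mathbb P_1$ on $(\mathbb R^d)^n$ with the following properties as $n\to\infty$.*

*(i) $\mathrm{Adv}_D\to0$ for $D=\lfloor n^{\varepsilon/2}\rfloor$.*

*(ii) Suppose that an estimator satisfies, for all $\mathbf x^\star$,*
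$$\frac1n\sum_{i=1}^n\mathbb E|\tilde{\mathbf x}_i-\mathbf x_i^\star|^2\le n^{\varepsilon/4}\,\mathrm d_n^2(\mathbf x^\star,\mathcal C_\ell)+n^{-\varepsilon}\,\mathrm{pen}(\ell).\tag{4}$$
*Then one call to it and polynomially many other operations give a test of $\mathbb P_0$ against $\mathbb P_1$ whose two error probabilities tend to zero. When $n\le d^2$, it is enough that (4) hold on $\mathcal C_\ell$.*

Conditionally on the heuristic for this testing problem, the exponents in (2) are therefore optimal in the stated range, even if $\ell$ is known. For $n\le d^2$, the obstacle is to find the linear span of the curve. For $n>d^2$, the covariance can be made isotropic on a known subspace, and the curve first shows in the fourth moments. This explains the term $(L^4/n)^{1/6}$.

Our second construction uses points slightly off the curve. We do not settle whether this term is needed on $\mathcal C_\ell$ itself, nor the best rate when $L>d$.

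## 4 Proofs

### 4.1 Two concentration facts

Call *polynomial* a random vector whose coordinates are polynomials of degree at most $q_0=O_\delta(1)$ in independent standard Gaussian variables. Hypercontractivity [17, Theorem 5.10] and Minkowski's inequality give, for $q\ge2$,
$$(\mathbb E|Z|^q)^{1/q}\le(q-1)^{q_0/2}(\mathbb E|Z|^2)^{1/2}.$$
Markov's inequality with $q=\ln^2n$ and the Paley–Zygmund inequality with $q=4$ yield the first fact.

**Fact A.** *If $Z$ is polynomial, then $|Z|^2\lesssim\mathbb E|Z|^2$ w.o.p. Among $\lceil\ln^2n\rceil$ independent replicates, w.o.p. at least one satisfies $|Z|^2\ge\frac12\mathbb E|Z|^2$.*

The largest of these replicates thus estimates $\mathbb E|Z|^2$ within a power of $\ln n$.

**Fact B.** *Let $(y_j)$ be at most $n$ independent polynomial vectors of dimension $n^{O_\delta(1)}$, with $\mathbb E|y_j|^2\le B$. Put $\Gamma=\frac1n\sum_j\mathbb Ey_jy_j^\top$. Let $(y_j')$ be either $(y_j)$ itself or an independent replicate. Then, w.o.p.,*
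$$\Big\|\frac1n\sum_j\big(y_jy_j'^\top-\mathbb Ey_jy_j'^\top\big)\Big\|\lesssim\sqrt{\frac{B\|\Gamma\|}n}+\frac Bn.$$

*Proof.* The matrix Bernstein inequality [24, Theorem 1.6] states that independent centred $p\times p$ matrices with $\|Z_j\|\le b$ satisfy
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2/2}{v+bx/3}\Big),$$
where $v=\max(\|\sum_j\mathbb EZ_jZ_j^\top\|,\|\sum_j\mathbb EZ_j^\top Z_j\|)$.

Replace each vector by zero when its squared norm exceeds $\Lambda B$, where $\Lambda$ is a large power of $\ln n$. By the moment bound above, this changes no vector w.o.p., and changes each expectation by less than $B/n$. After centring, the inequality applies with $b=2\Lambda B$ and $v\le n\Lambda B\|\Gamma\|$. □

### 4.2 Proof of Lemma 2.1

Let $p=\dim V$ and suppose that $p>k^{2t/(t+1)}$, so that in particular $p>k$. We construct $W\subset V$ such that
$$\dim W\ge p/2,\qquad|P_W\mathbf u^{\otimes t}|^2\lesssim n^{-\delta}\quad\text{w.o.p.}\tag{5}$$
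Replacing $V$ by the orthogonal complement of $W$ in $V$, and repeating $O_\delta(\ln n)$ times, then proves the lemma.

A *feature* of index $j$ is $y_j=P_V(z_{j1}\otimes\dots\otimes z_{jt})$, where the $z_{ja}$ are new copies of $\mathbf X_j$ minus $\mathbf c$. Its mean and second moment are
$$\psi_j=P_V\theta_j^{\otimes t},\qquad\Gamma_j=P_V(I+\theta_j\theta_j^\top)^{\otimes t}P_V.$$
A prime denotes an independent feature. Set
$$B=\begin{cases}R^2+p&\text{if }t=1,\\R^{2t}+kR^{2t-2}+pR^{2t-4}&\text{if }t\ge2.\end{cases}$$

*Step 1: discarding points.* We claim that every $j\in S$ satisfies
$$\mathbb E\langle y_j,y_j'\rangle^2=\operatorname{tr}\Gamma_j^2\lesssim pR^{4t},\qquad\mathbb E|y_j|^2=\operatorname{tr}\Gamma_j\lesssim B.\tag{6}$$
The first bound follows from $\|\Gamma_j\|\le(1+4R^2)^t$ and $R\ge1$. The second is immediate if $t=1$.

If $t\ge2$, put $\vartheta=P_F\theta_j$ and expand $\Gamma_j=P_V(P_F+\vartheta\vartheta^\top)^{\otimes t}P_V$. The term with no factor $P_F$ has trace $\lesssim R^{2t}$. Terms with exactly one such factor have trace $\lesssim kR^{2t-2}$. The remaining terms have rank at most $p$ and norm $\lesssim R^{2t-4}$. This proves (6).

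For each $j\in A$, estimate the two expectations in (6) by Fact A. Keep $j$ if neither estimate exceeds its bound in (6), computed with $\hat R$, by more than a suitable power of $\ln n$. W.o.p., the resulting set $A'$ contains $S$, and (6) holds throughout $A'$ with larger logarithmic factors. Condition on such a set, and put
$$M=\frac1n\sum_{j\in A'}\psi_j\psi_j^\top,\qquad\Gamma=\frac1n\sum_{j\in A'}\Gamma_j.$$

For $j\in A'$, we have both $|\psi_j|^2\le|\theta_j|^{2t}$ and $|\psi_j|^2=\mathbb E\langle y_j,y_j'\rangle\lesssim\sqrt p\,R^{2t}$. Their geometric mean with weights $1/t$ and $1-1/t$ gives
$$|\psi_j|^2\lesssim|\theta_j|^2R^{2t-2}p^{(t-1)/(2t)}.$$
Hence, by (H3),
$$\frac{\operatorname{tr}M}p\lesssim R^{2t}p^{-(t+1)/(2t)}\le\frac{R^{2t}}k.\tag{7}$$

*Step 2: two spectral splittings.* With new features, form $\hat\Gamma=\frac1n\sum_{A'}y_jy_j^\top$. Apply Fact B to the vectors $(\Gamma+\tau I)^{-1/2}y_j$, where $\tau$ equals $B/n$ times a large power of $\ln n$. The deviation is at most $1/2$, so $\Gamma\preceq2\hat\Gamma+\tau I$. Moreover, $\operatorname{tr}\hat\Gamma\lesssim B$ by Fact A.

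Let $V'$ be the orthogonal complement in $V$ of the $\lfloor p/4\rfloor$ leading eigenvectors of $\hat\Gamma$. Then
$$\|P_{V'}\Gamma P_{V'}\|\lesssim B/p+B/n.$$
With new features again, let $\hat M$ be the symmetric part of $\frac1n\sum_{A'}P_{V'}y_jy_j'^\top P_{V'}$, viewed as an operator on $V'$. Fact B gives
$$\mathcal E:=\|\hat M-P_{V'}MP_{V'}\|\lesssim\frac B{\sqrt{np}}+\frac Bn.$$
Let $W$ be the orthogonal complement in $V'$ of the $\lfloor p/4\rfloor$ leading eigenvectors of $\hat M$. Then $\dim W\ge p/2$. By Weyl's inequality, every unit vector $w\in W$ satisfies
$$w^\top Mw\le\frac{4\operatorname{tr}M}p+2\mathcal E.\tag{8}$$

*Step 3: size of the error.* The assumption on $s$ gives $K\le\sqrt n$, and turns (H1) into
$$R^2\ge n^{2\delta}\Big(1+\frac{Kd}n+K\sqrt{\frac dn}+\frac K{n^{1/4}}\Big).$$
Since $p>K$, we have $K/\sqrt{np}\le n^{-1/4}$. If $t=1$, then $p\le d$ and
$$\frac{K\mathcal E}{R^2}\lesssim n^{-1/4}+\frac1{R^2}\Big(K\sqrt{\frac dn}+\frac{Kd}n\Big)\lesssim n^{-\delta}.$$
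If $t\ge2$, put $\beta=k/R^2$, so that $\beta\le n^{1/4-\delta}$. Using $p\lesssim k^2$,
$$\frac{K\mathcal E}{R^{2t}}\lesssim\frac K{\sqrt{np}}(1+\beta)+\frac{K\sqrt p}{\sqrt n\,R^4}+\frac Kn(1+\beta^2)\lesssim n^{-1/4}(1+\beta)+n^{-1/2}(1+\beta^2)\lesssim n^{-\delta}.$$

In both cases, (7) and (8) yield $Kw^\top Mw\lesssim n^{-\delta}R^{2t}$. As $|S|=n/K$, some $j\in S$ has $\langle w,\theta_j^{\otimes t}\rangle^2\lesssim n^{-\delta}R^{2t}$. By (H2), $|\theta_j^{\otimes t}-\theta_i^{\otimes t}|\lesssim n^{-\delta}R^t$. Therefore $\langle w,\mathbf u^{\otimes t}\rangle^2\lesssim n^{-\delta}$ for every unit $w\in W$, which is (5). □

### 4.3 Proof of Lemma 2.2

For $1\le j\le t+1$, let $Q_j$ act on $F^{\otimes(t+1)}$ as the identity on factor $j$ and as $I-P_U$ on the other factors. Let $V$ be spanned by the eigenvectors of $Q=\sum_jQ_j$ with eigenvalue at most $1/\ln n$. Then $I-P_V\preceq(\ln n)Q$, and
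$$\langle\mathbf a^{\otimes(t+1)},Q_j\mathbf a^{\otimes(t+1)}\rangle=|\mathbf a|^2\operatorname{dist}^2(\mathbf a^{\otimes t},U).$$
This proves the bound on the distance.

For the dimension, assume $V\ne\{0\}$ and consider the density matrix $\varrho=P_V/\dim V$. For a set $J$ of factors, let $\varrho_J$ be its partial trace over the other factors, and let $\mathsf S(J)=-\operatorname{tr}(\varrho_J\ln\varrho_J)$. Strong subadditivity (Lieb and Ruskai [21]) states that
$$\mathsf S(J\cup J')+\mathsf S(J\cap J')\le\mathsf S(J)+\mathsf S(J').$$
Write $[j]=\{1,\dots,j\}$ and $J_j=[t+1]\setminus\{j\}$. Taking $J=J_j$ and $J'=[j]$ gives
$$\mathsf S([t+1])-\mathsf S(J_j)\le\mathsf S([j])-\mathsf S([j-1]).$$
Since $\mathsf S([t+1])=\ln\dim V$, summing over $j$ yields
$$t\ln\dim V\le\sum_{j=1}^{t+1}\mathsf S(J_j).\tag{9}$$

The entropy of a density matrix is at most the Shannon entropy of its diagonal in any orthonormal basis. Choose a basis of $F^{\otimes t}$ adapted to $U$. The diagonal of $\varrho_{J_j}$ puts mass $\operatorname{tr}(\varrho Q_j)\le1/\ln n$ outside $U$. Hence
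$$\mathsf S(J_j)\le\ln2+\ln\dim U+\frac{\ln(n^t)}{\ln n}=\ln(2e^t\dim U).$$
Inserting this in (9) completes the proof. □

### 4.4 Proof of Lemma 2.3

View $P_U$ as a tensor of order $m=2t_0$, and let $T$ be its symmetrization. Then $|T|\le n$ and $\langle T,\mathbf u^{\otimes m}\rangle\ge1/2$.

Add independent noise to copies of $\mathbf X_i-\mathbf c$, so as to raise their noise level to $n^{-\delta/8}\hat R\ge1$. Up to the factor $R$, which does not affect directions, this produces independent vectors
$$z_a=\mathbf u+\eta\,\mathbf g_a,\qquad n^{-\delta/8}\le\eta\le2n^{-\delta/8},$$
with $\mathbf g_a$ standard Gaussian. Let $v=T(z_1,\dots,z_{m-1},\cdot)\in\mathbb R^d$.

For $0\le j\le m$, let $b_j$ be $\eta^{-j}$ times the norm of the contraction of $T$ with $\mathbf u^{\otimes j}$. Expand $v$ according to the set $J$ of slots that receive $\mathbf u$. The terms are orthogonal in $L^2$, so
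$$\mathbb E|v|^2=\eta^{2m-2}\sum_{J\subset[m-1]}b_{|J|}^2,\qquad\mathbb E\langle v,\mathbf u\rangle^2=\eta^{2m}\sum_{J\subset[m-1]}b_{|J|+1}^2.$$
Since $m\ge16/\delta$, we have $b_m\ge2^{-m-1}n^2>n\ge b_0$. The largest $b_j$ therefore has $j\ge1$, and
$$\mathbb E\langle v,\mathbf u\rangle^2\ge2^{1-m}\eta^2\,\mathbb E|v|^2.$$
Return the directions of $\lceil\ln^2n\rceil$ independent replicates of $v$. Fact A, applied to $v$ and to $\langle v,\mathbf u\rangle$, gives the result. □

### 4.5 Proof of Lemma 2.4

Suppose first that $(\sqrt{nd}+n^{3/4})/s>\sqrt d$. Then $n^{-2\delta}R^2\ge1+d/s+\sqrt d$. From two copies $z_j,z_j'$ of each observation, form $Z_j=\langle z_j-z_i,z_j'-z_i'\rangle$. By Fact A, w.o.p.,
$$\big|Z_j-|\theta_j-\theta_i|^2\big|\lesssim\sqrt d+|\theta_j-\theta_i|\quad\text{for all }j.$$
By (H2), the $s$ indices with the smallest $Z_j$ therefore all satisfy $|\theta_j-\theta_i|^2\lesssim n^{-2\delta}R^2$. Average a third copy over these indices and subtract $\mathbf c$. The noise of this average has squared norm $\lesssim d/s$. The result is within $o(R)$ of $\theta_i$, and we return its direction.

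In the other case, apply Lemma 2.1 with $t=1$ and $V=\mathbb R^d$, and call the output $F=U_1$. We construct inductively subspaces $U_t\subset F^{\otimes t}$ with
$$\dim U_t\le k^{2t/(t+1)},\qquad\operatorname{dist}^2(\mathbf u^{\otimes t},U_t)\lesssim n^{-\delta}.\tag{10}$$
This holds for $t=1$. Given $U_t$, Lemma 2.2 provides $V\subset F^{\otimes(t+1)}$ with $\dim V\lesssim k^2$. Apply its distance bound to $\mathbf a=P_F\mathbf u$. Since $|\mathbf a-\mathbf u|^2\lesssim n^{-\delta}$, we obtain $\operatorname{dist}^2(\mathbf u^{\otimes(t+1)},V)\lesssim n^{-\delta}$. Lemma 2.1 then gives $U_{t+1}$ satisfying (10).

The number of steps depends only on $\delta$. Finally, $\dim U_{t_0}\le k^2\le n^2$, so Lemma 2.3 applies. □

### 4.6 Proof of Theorem 2.1

Take $\delta=\min(\varepsilon/3,1/4)$. For $n$ bounded in terms of $\delta$, the estimator $\tilde{\mathbf x}_i=\mathbf X_i$ suffices. Otherwise, work in the unit where $N\sigma^2=1$, and compute $h_i$ for the moment with $1$ in place of $\sigma^2$. Put
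$$\gamma=n^{-\delta/2},\qquad G_q=n(1-\gamma)^q,\qquad H_i=2n^\delta(h_i^2+\bar h^2)^{1/2}.$$
Since $1\le h_i^2\le\rho(1)\le3n$, we have $2n^\delta\le H_i\le n$. Let $e_i=|\mathbf c_i-\mathbf x_i^\star|$. We show by induction that w.o.p., after $q$ rounds,
$$e_i\le\max(G_q,H_i)\quad\text{for all }i.\tag{11}$$
This is clear for $q=0$.

*The selection step.* Let $\xi$ be the noise of the copy used for selection. There are polynomially many candidates, so w.o.p. $|\langle\xi,\mathbf b-\mathbf b'\rangle|\le(\ln n)|\mathbf b-\mathbf b'|$ for all pairs of them. Suppose that the selected candidate has error $e'$ and another one has error $e$. Comparing their distances to the copy gives $e'^2\le e^2+2(\ln n)(e+e')$, whence
$$e'\le e+2\ln n.\tag{12}$$

*The induction step.* Assume (11), fix $i$ and let $R=e_i$. If $R\le\frac12\max(G_q,H_i)$, then (12) with the candidate $\mathbf c_i$ gives (11) for the next round.

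Otherwise, $G_q$ and $H_i$ are both less than $2R$, and $R\le n$. Consider the run with $\hat R=\lceil R\rceil$ and with $s$ attaining the minimum that defines $h_i$. We have $R\ge n^\delta h_i$, which gives (H1) and $r_i(s)\le n^{-\delta}R$.

Let $S$ index the $s$ points nearest to $\mathbf x_i^\star$. For $j\in S$ we have $r_j(s)\le2r_i(s)$, so $H_j\le2H_i$ and $e_j\le4R$. Thus $|\mathbf c_j-\mathbf c_i|\le6R$, and (H2) holds.

Next,
$$\frac1n\sum_je_j^2\le G_q^2+\frac1n\sum_jH_j^2\le G_q^2+2H_i^2\le12R^2.$$
For $j\in A$ we have $|\theta_j|\le e_j+12R$. Since $\sqrt{12}+12\le16$, condition (H3) follows.

By Lemma 2.4, some listed direction has $\langle\mathbf v,\mathbf u\rangle^2\ge4\gamma$. Let $\alpha$ be the integer nearest to $\langle\mathbf v,\theta_i\rangle$. The corresponding candidate has error at most $(1-2\gamma)R+1$. As $\gamma R\ge n^{\delta/2}$, inequality (12) shows that the new error is at most $(1-\gamma)R$. A union bound over indices and rounds proves (11).

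*Conclusion.* After the last round, $G_q\le1$, so $e_i\le H_i$ for all $i$. Restoring $\sigma^2$ in the definition of $h_i$ costs a factor $N\le2n^\delta$. Hence, w.o.p.,
$$|\tilde{\mathbf x}_i-\mathbf x_i^\star|^2\le8n^{3\delta}(h_i^2+\bar h^2)\quad\text{for all }i.$$
Each round moves $\mathbf c_i$ by at most $n$, and $h_i^2\ge\sigma^2=1/N$. The maximum in the theorem thus has a polynomially bounded second moment, and the exceptional event contributes $o(1)$ to its expectation. □

### 4.7 Proof of Theorem 2.2

By Theorem 2.1, it suffices to bound $\bar h^2$. Let $\mathbf y\in\mathcal C_\ell$ and $e_i=|\mathbf x_i^\star-\mathbf y_i|$. Cut the curve into $K$ arcs of length at most $\ell/K$, and group the indices according to the arc containing $\mathbf y_i$.

Consider a group of size $\nu\ge1$, and let $\bar e^2$ be the mean of the $e_j^2$ over it. At least $s=\lceil\nu/2\rceil$ of its members have $e_j^2\le2\bar e^2$. For each $i$ in the group,
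$$r_i(s)^2\le3\big(e_i^2+\ell^2/K^2+2\bar e^2\big).$$
Put $a=\sqrt{d/n}+n^{-1/4}$, so that $d/n\le a\le2$. Summing over the groups gives
$$\bar h^2\le\frac9n\sum_{i=1}^ne_i^2+\sigma^2\Big[1+\frac{3L^2}{K^2}+\frac{2Kd}n+\min\{\sqrt d,2Ka\}\Big].$$
With $K=\lceil(L^2/a)^{1/3}\rceil$, the bracket is at most $C(1+(La)^{2/3})$. With $K=\lceil(L^2n/d)^{1/3}\rceil$, it is at most $C(1+\sqrt d+(Ld/n)^{2/3})$. Since $(La)^{2/3}\le(L^2d/n)^{1/3}+(L^4/n)^{1/6}$, the theorem follows. □

### 4.8 Proof of Theorem 3.1

By scaling, assume that the estimator in (4) is designed for $\sigma^2=2$. Below, $C$ denotes absolute constants and $n$ is large.

*Parameters.* Set
$$\Delta^2=n^{-\varepsilon/2}\big(\mathrm{pen}(\ell)/\sigma^2-1\big),\qquad K=\lfloor L/(4\Delta)\rfloor.$$
Then $n^{\varepsilon/2}/2\le\Delta^2\le2L^{2/3}$. It follows that $K\to\infty$, $L\le8K\Delta$, $K\le d/4$ and $n/K\to\infty$. We distinguish two cases.

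- If $n\le d^2$, put $g=1$, $m=d-K+1$ and $\tau=0$.
- If $n>d^2$, put $g=2$, $m=\lfloor n^{-\varepsilon/2}K\rfloor$ and $\tau=\Delta^2/K$.

In both cases $m+K-1\le d$, and we claim that
$$\frac{\Delta^4}m\le Cn^{-\varepsilon},\qquad\frac n{K^2}\Big(\frac{\Delta^4}m\Big)^g\le Cn^{-g\varepsilon}.\tag{13}$$

When $g=1$, we have $m\ge d/2$. The assumption $L\le nd^{-1/4}$ gives $\Delta^2\le2n^{-\varepsilon/2}\sqrt d$, which is the first bound. The second follows from $\Delta^2\le2n^{-\varepsilon/2}(L^2d/n)^{1/3}$ and $L\le8K\Delta$.

When $g=2$, we have $\Delta^2\le2n^{-\varepsilon/2}(L^4/n)^{1/6}$, so $n\Delta^8/K^4\le Cn^{-3\varepsilon}$. As $n>K^2$, this implies $\Delta^4/K\le Cn^{-3\varepsilon/2}$. Hence $m\ge n^{-\varepsilon/2}K/2$, and both bounds follow. In this case, moreover, $\tau\sqrt m\le\Delta^2/\sqrt m\to0$.

*The testing problem.* Identify $\mathbb R^m$ with the span of the first $m$ coordinate vectors, and let $u_2,\dots,u_K$ be the next $K-1$ coordinate vectors. Let $u_1=u$ be either zero or a unit vector of $\mathbb R^m$. Draw $\theta$ from the following three laws, each with probability $1/3$:

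- the Dirac mass at $0$;
- the uniform law on $\{\pm\Delta u_1,\dots,\pm\Delta u_K\}$;
- the Gaussian law $\mathcal N(0,\tau(I_m-uu^\top))$ on $\mathbb R^m$.

Let $p_u$ be the density of $\theta+\xi$, where $\xi$ is standard Gaussian in $\mathbb R^d$. Define $\mathbb P_0=p_0^{\otimes n}$ and $\mathbb P_1=\mathbb E_up_u^{\otimes n}$, with $u$ uniform on the unit sphere of $\mathbb R^m$. Hiding a direction by matching moments in this way follows the approach of [9].

*Proof of (i).* Let $\varphi$ be the standard Gaussian density and $f_u=3(p_u-p_0)/\varphi$. Expand the likelihood ratio
$$\mathbb E_u\prod_{i=1}^n\Big(1+\frac{p_u-p_0}{p_0}(\mathbf X_i)\Big)$$
over subsets of $\{1,\dots,n\}$. Under $\mathbb P_0$, the terms are orthogonal, and those indexed by more than $D$ observations are orthogonal to every function in the definition of $\mathrm{Adv}_D$. Using $p_0\ge\varphi/3$, we get
$$\mathrm{Adv}_D^2\le\sum_{t=1}^Dn^t\,\big\|\mathbb E_uf_u^{\otimes t}\big\|_{L^2(\varphi^{\otimes t})}^2.\tag{14}$$

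Three times the difference between the Laplace transforms of the two laws of $\theta$ is, for $z\in\mathbb R^m$,
$$\frac{\cosh(\Delta\langle u,z\rangle)-1}K+e^{\tau|z|^2/2}\big(e^{-\tau\langle u,z\rangle^2/2}-1\big)=\sum_{a\ge1,\,b\ge0}c_{ab}\langle u,z\rangle^{2a}|z|^{2b}.\tag{15}$$
Consequently $f_u=\sum c_{ab}\langle u^{\otimes2a}\otimes I_m^{\otimes b},\mathcal H_{2a+2b}\rangle$, where $\mathcal H_r$ is the Hermite tensor of order $r$. Recall that $\|\langle T,\mathcal H_r\rangle\|_{L^2(\varphi)}\le\sqrt{r!}\,|T|$.

For an independent replicate $u'$ of $u$, we have
$$|\mathbb Eu^{\otimes2j}|^2=\mathbb E\langle u,u'\rangle^{2j}\le\frac{(2j-1)!!}{m^j}\le\Big(\frac jm\Big)^j.$$
Expand $f_u^{\otimes t}$ and apply the triangle inequality, followed by Hölder's inequality on the powers of $\langle u,u'\rangle$. For $t\le D$, this gives
$$\big\|\mathbb E_uf_u^{\otimes t}\big\|_{L^2}^{1/t}\le\sum_{a,b}|c_{ab}|\sqrt{(2a+2b)!}\;m^{b/2}\mu_a,\tag{16}$$
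where
$$\mu_a=\big(\mathbb E\langle u,u'\rangle^{2at}\big)^{1/(2t)}\le\min\big\{(aD/m)^{a/2},\ (D/m)^{1/2}\big\}.$$

Put $\omega=\Delta^2\sqrt{D/m}$, which tends to zero by (13). Since $(2a)!\ge a^a$, the hyperbolic cosine in (15) contributes at most $\omega^a/K$ to the term $(a,0)$ of (16). Since $\sqrt{(2a+2b)!}\le4^{a+b}a!\,b!$, the Gaussian part contributes at most $\sqrt{D/m}\,(2\tau)^a(2\tau\sqrt m)^b$ to the term $(a,b)$.

If $g=1$, the Gaussian part vanishes and (16) is at most $C\omega/K$. If $g=2$, then $c_{10}=\Delta^2/(2K)-\tau/2=0$. The other terms sum to at most
$$C\omega^2/K+C\tau^2\sqrt D\le C\omega^2/K,$$
because $m\le K$. In both cases, (13) and (14) give
$$\mathrm{Adv}_D^2\le\sum_{t\ge1}\Big(\frac{Cn\omega^{2g}}{K^2}\Big)^t\le\sum_{t\ge1}\big(Cn^{-g\varepsilon/2}\big)^t\longrightarrow0.$$

*Proof of (ii).* Let $\theta_i$ be the mean of observation $i$. Split each observation as in (3) into two copies $Z_i,Z_i'$, each with noise variance $2$. Apply one uniformly random orthogonal map of $\mathbb R^{m+K-1}$ to all the $Z_i$, run the estimator, and apply the inverse map to its output.

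Let $v_i$ be the direction of the projection of $\tilde{\mathbf x}_i$ on $\mathbb R^m$, with $v_i=0$ if this projection vanishes. Reject $\mathbb P_0$ when
$$\max_i\langle v_i,Z_i'\rangle>\Delta/2.$$
The noise in $Z_i'$ is independent of $v_i$. With probability tending to one, it changes every statistic by at most $\ln n=o(\Delta)$. It therefore suffices to study $\langle v_i,\theta_i\rangle$.

Under $\mathbb P_0$, this quantity vanishes unless $\theta_i$ comes from the third law. Condition on the mixture labels, on all the $Z_j$ and on the randomness of the procedure. Such a $\theta_i$ is then Gaussian, with mean $\frac\tau{2+\tau}P_{\mathbb R^m}Z_i$ and covariance at most $\tau I_m$. Since $\tau\sqrt m\to0$, we get $\max_i|\langle v_i,\theta_i\rangle|\le\ln n$ with probability tending to one. The test then accepts.

Under $\mathbb P_1$, the points $0,\pm\Delta u_1,\dots,\pm\Delta u_K$ lie on a curve of length $4K\Delta\le\ell$. Approximating the Gaussian points by $0$ gives
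$$\mathbb E\,\mathrm d_n^2(\theta,\mathcal C_\ell)\le\tau m\le n^{-\varepsilon/2}\Delta^2,$$
and $\theta\in\mathcal C_\ell$ when $g=1$. By (4), the expected total squared error is $o(n\Delta^2)$.

After the random orthogonal map, the frame $(u_1,\dots,u_K)$ is uniformly distributed, so its vectors are exchangeable. The expected total error over the indices with $\theta_i=\pm\Delta u_1$ is thus $o(n\Delta^2/K)$. With probability tending to one, there are at least $n/(6K)$ such indices, and by Markov's inequality one of them has $|\tilde{\mathbf x}_i-\theta_i|\le\Delta/4$. For this index, $\langle v_i,\theta_i\rangle\ge3\Delta/4$, and the test rejects. □
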